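# Byzantine Nodes Cost Only an Additive Term in Set-Theoretic Learning Over Broadcast Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much of the benefit of cooperation survives when some nodes of a learning network behave arbitrarily. The nodes take turns in receiving nonnegative, convex, 1-Lipschitz losses, and they communicate by reliable broadcast. The losses of the healthy nodes vanish at a common point of a known ball of radius $R$, and no statistical model is assumed. A deterministic polynomial-time algorithm of the combine-project-adapt type is developed. With $f$ faulty nodes, the healthy nodes suffer a total loss of at most $R(\sqrt H+f)$ on $H$ samples, up to factors polylogarithmic in the network size and the horizon. The number $f$ is unknown and may be a majority. Up to these factors, a node that lies throughout the run does no more harm than a single outlier. In the dimension-free bounds of earlier efficient methods, $\sqrt H$ is multiplied by $\sqrt{f+1}$. The new bound is optimal up to the same factors when the dimension $m$ is at least $H$, and in any dimension $\sqrt H$ may be replaced by $m$. A variant misses the healthy nodes' property sets by more than $\gamma$ at most $R^2/\gamma^2+fR/\gamma$ times over an infinite horizon, up to polylogarithmic factors. This is nearly optimal among deterministic algorithms when $m\ge R^2/\gamma^2$.**

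***Index Terms*—Adaptive projected subgradient method, Byzantine faults, distributed learning, mistake bounds, set-theoretic estimation.**

## I. Introduction

The nodes of a sensor network cooperate so that what one of them has learned need not be learned again by the others. The same links also spread the errors of a damaged or hostile node. A robust scheme must limit the second effect without giving up the first.

In set-theoretic learning [2], [3], each measurement defines a convex property set, or a nonnegative convex loss that vanishes on that set, and the unknown vector is assumed to lie in all of these sets. Chouvardas, Slavakis and Theodoridis [1] proposed a combine-project-adapt protocol in this framework. There, a node reconciles the information that it receives with its own data through an extra projection. They also considered malfunctioning nodes, which they treated with a Huber loss. Their convergence theorem, however, needs the sets of *all* nodes, including the malfunctioning ones, to share a point after finitely many outliers. It does not cover a node that keeps producing false data, and it does not quantify the gain from cooperation.

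Other work on unreliable nodes falls into three groups.

- Resilient consensus and estimation methods [4]–[6] recover a common solution, under redundancy or connectivity conditions that restrict the number of faults.
- Robust stochastic optimization [7], [8] and regression from untrusted batches [9], [10] give rates, but they require the healthy data to follow a common distribution.
- Collaborative and multitask learning allows the data to differ between nodes. With $f$ deviating tasks, the efficient linear methods of [11], [12] multiply the mistake bound by a factor of order $f+1$, and the regret by its square root. Qiao [13] showed that such a factor is necessary in a sampling model where every honest user must be accurate and all samples are counted.

Stronger guarantees are known in the third group for finitely many experts or resources [14]–[16], but covering a Euclidean ball takes exponentially many experts. The efficient kernel method of [17] has an additive bound. It assumes that all tasks fall into a few clusters, and that the target functions equal $\pm1$ exactly on the data.

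The question addressed here is whether each faulty node must cost an efficient algorithm as much as learning the unknown vector once more. The contributions are the following.

- An algorithm is developed for which $f$ faulty nodes add only $fR$, times a polylogarithmic factor, to the loss of the healthy nodes (Theorem 1). To our knowledge, this is the first polynomial-time method with such a guarantee.
- A variant makes finitely many errors and accepts finitely many messages over an infinite horizon. Up to logarithms, the cost of a faulty node drops from $R^2/\gamma^2$ errors to $R/\gamma$ (Theorem 2).
- Lower bounds show that both results are optimal up to logarithms in high dimension, the second among deterministic algorithms. They also show that the set-theoretic assumption is essential: without a common zero, the multiplicative factor is unavoidable in the regret (Theorem 3).

These results concern nodes that take turns and share a reliable broadcast. Unlike the schemes of [1], the algorithms do not rely on one-hop averaging alone, and they store all accepted messages.

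Section II formulates the problem, and Section III reviews the natural baselines. Section IV introduces two building blocks, from which Section V assembles the algorithm. Section VI treats the infinite horizon, and Section VII gives the lower bounds. Appendix A collects standard facts, and Appendices B and C contain the proofs.

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The vector $\mathbf e_j$ is the $j$th coordinate vector. For a nonempty closed convex set $S$, $P_S$ is the projection onto $S$ and $d(\cdot,S)$ is the distance from it.

## II. Problem Formulation

There are $N$ nodes, and the unknown vector $\mathbf w^*$ lies in $\mathcal B=\{\mathbf w\in\mathbb R^m:\|\mathbf w\|\le R\}$. At time $n$, one node $k_n$ is active. It commits to an estimate $\mathbf w(n)$, receives a loss function $\Theta_n$, and may broadcast one message.

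An unknown set $\mathcal F$ of $f$ nodes is *faulty*. These nodes may collude and send anything. The other nodes are *healthy* and follow the protocol. The order of activation, the losses and the faulty messages may depend on the entire past, and $\Theta_n$ may depend on $\mathbf w(n)$.

Assumptions:

a) The radius $R$ and the number $N$ are known.

b) At a healthy node, $\Theta_n:\mathbb R^m\to[0,\infty)$ is convex and 1-Lipschitz.

c) A broadcast reaches all nodes in the same form, with the identity of its sender, before the next instant.

Assumption b) covers the distance from any property set. After scaling, it also covers the hyperslab and Huber losses of [1] with bounded regressors.

So that a single wild measurement cannot dominate the performance measure, let $\ell_n=\min\{\Theta_n,2R\}$, and define

$$\mathcal L=\sum_{n:\,k_n\notin\mathcal F}\ell_n(\mathbf w(n)),\qquad \mathcal L^*=\sum_{n:\,k_n\notin\mathcal F}\ell_n(\mathbf w^*). \tag{1}$$

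The healthy data are *consistent* if $\mathcal L^*=0$. This is the set-theoretic assumption, imposed on the healthy nodes only. In that case their losses satisfy $\ell_n=\Theta_n$ on $\mathcal B$. If consistency fails at $o$ instants, called *outliers*, then $\mathcal L^*\le 2Ro$.

*Remark 1:* Some separation in time is needed for a worst-case gain, since cooperation is useless if all nodes receive the same loss simultaneously. The model with one active node is also used in [11], [12], [18]. Consensus is not required, because a node with no data of its own cannot tell which of two contradicting nodes is healthy. □

*Remark 2:* If only the sensors fail, as in [1], flooding implements c) on any connected graph, provided that it finishes between instants. Faulty relays can be handled in a synchronous network by Byzantine broadcast. This is possible with signatures if the healthy nodes form a connected subgraph [19]. Without signatures, it is possible if $f<N/3$ and the graph is $(2f+1)$-connected [20]. Delays are treated in Remark 4. □

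## III. Pooled Corrections and the Multiplicative Cost

Suppose that the healthy nodes receive $H$ consistent losses. If each runs the projected subgradient method alone, the total loss can be of order $R\sqrt{NH}$. If there are no faults and all nodes update one common estimate, it is $O(R\sqrt H)$.

The usual compromise gives each node the sum of a common vector and a private offset [11], [12]. If $f$ nodes follow other vectors of $\mathcal B$, this yields a bound of order $R\sqrt{(f+1)T}$ over $T$ instants.

The factor $f+1$ has a simple explanation. A faulty node can answer a healthy correction with its negative. Any quota that lets one healthy node teach the whole of $\mathbf w^*$ to the network also lets one faulty node erase it. Hence $f$ faulty nodes can force $f$ further rounds of learning.

To do better, the network must learn whose corrections agree. The specialists technique [16] can do this by keeping a weight for every pair of a candidate vector and a candidate faulty set, at exponential cost. We keep a single symmetric matrix instead. The projection introduced next is what makes this relaxation accurate enough.

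## IV. Cuts and Soft Projections

The first building block turns a loss into a homogeneous linear inequality. It uses the conic lifting of [21] and a constraint correction in the manner of [22]. Let

$$\mathcal K=\{(\mathbf x,\rho)\in\mathbb R^m\times\mathbb R:\|\mathbf x\|\le\rho\},\qquad \mathbf v^*=\tfrac1{\sqrt2}(\mathbf w^*/R,\,1).$$

Then $\mathbf v^*\in\mathcal K$ and $\|\mathbf v^*\|\le1$. For $\mathbf g\in\mathbb R^{m+1}$, write $P_{\mathcal K}(\mathbf g)=(\mathbf x,\rho)$ and $\mathbf g^\circ=\mathbf g-P_{\mathcal K}(\mathbf g)$. The estimate associated with $\mathbf g$ is

$$\mathbf w[\mathbf g]=\begin{cases}R\mathbf x/\rho,&\rho>0\\ \mathbf 0,&\rho=0.\end{cases}$$

Let $\mathbf s$ be a subgradient of $\Theta_n$ at $\mathbf w=\mathbf w[\mathbf g]$. The *cut* $\mathbf c$ and its *size* $b$ are defined by

$$\mathbf c_0=\tfrac1{\sqrt2}(-\mathbf s,\ \mathbf s^T\mathbf w/R),\qquad \mathbf c=P_{\{\mathbf u:\,\mathbf u^T\mathbf g^\circ\le0\}}(\mathbf c_0),\qquad b=\frac{\ell_n(\mathbf w)}{2R}. \tag{2}$$

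*Lemma 1:* Under b), and with $b^*=\ell_n(\mathbf w^*)/(2R)$,

$$\mathbf w[\mathbf g]\in\mathcal B,\qquad \|\mathbf c\|\le1,\qquad \mathbf c^T\mathbf g\le0,\qquad \mathbf c^T\mathbf v^*\ge b-2b^*.$$

Thus a large consistent loss produces a cut with a large component along $\mathbf v^*$. To bound the loss, it suffices to keep a suitable sum of the healthy cuts short.

The second building block filters a sequence of cuts $\mathbf c_1,\mathbf c_2,\ldots$. For $\lambda>0$, let

$$\mathbf Q_j=\Big(\mathbf I+\frac1\lambda\sum_{i\le j}\mathbf c_i\mathbf c_i^T\Big)^{-1},\qquad \mathbf y_j=\mathbf Q_{j-1}\mathbf c_j. \tag{3}$$

The vector $\mathbf Q_j\boldsymbol\phi$ minimizes $\|\mathbf g-\boldsymbol\phi\|^2+\lambda^{-1}\sum_{i\le j}(\mathbf c_i^T\mathbf g)^2$ over $\mathbf g$. Hence $\mathbf Q_j$ is a soft projection onto the directions about which the stored cuts are silent.

*Lemma 2:* If $\|\mathbf c_j\|\le1$ for $j\le t$, then $\|\mathbf y_j\|\le1$ and

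$$\sum_{j\le t}\mathbf y_j\mathbf y_j^T\preceq(\lambda+1)\mathbf I, \tag{4}$$

$$\sum_{j\le t}\mathbf y_j=\sum_{i\le t}\omega_i\mathbf c_i,\qquad \omega_i=1-\frac1\lambda\sum_{i<j\le t}\mathbf c_i^T\mathbf y_j. \tag{5}$$

Both lemmas are proved in Appendix B.

By (4), a filtered sequence has bounded energy in every direction, however long it is and whoever produced it. By (5), filtering merely reweights the original cuts. A negative weight would reverse an inequality and destroy its meaning. The algorithm will therefore choose its estimates so that every $\omega_i$ stays in $[1/2,3/2]$.

## V. A Combine-Project-Adapt Algorithm With Additive Fault Cost

Let $T$ be a known upper bound on the number of accepted messages. The horizon is one such bound. Set

$$L=2\ln(4NT),\qquad \lambda=16L+1,\qquad M=36L^{3/2}. \tag{6}$$

Place the nodes at the leaves of a binary tree with $2N-1$ vertices and depth $\lceil\log_2N\rceil$. This tree is a data structure and is unrelated to the communication graph. Every vertex carries a *buffer* of cuts, initially empty.

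An internal buffer *closes* once the sizes of its cuts add up to at least $M$. Leaf buffers never close. A node always uses the first open buffer on the path from the root to its leaf. Thus the nodes begin as one group, and a group splits after it has suffered a fixed amount of loss.

Every node keeps a copy of the following state.

- The contents of each buffer $a$, and the matrix $\mathbf Q_a$ formed from them as in (3). We write $i\in a$ if the cut $\mathbf c_i$ is stored in $a$.
- A step size $\mu_a=1/(2\sqrt r)$, assigned when $a$ becomes the $r$th nonempty buffer.
- Two scalars $\sigma_i^+$ and $\sigma_i^-$ for each stored cut.
- A symmetric matrix $\boldsymbol\Lambda$, initially zero. Its first $2N-1$ coordinates are indexed by the buffers, and its last $m+1$ coordinates are those of the cuts.

Let $[e^{\boldsymbol\Lambda}]_a$ denote the last $m+1$ entries of column $a$ of the matrix exponential.

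*Algorithm 1:* At time $n$, let $a$ be the buffer used by $k_n$. A healthy node performs three steps.

1) Combine:
$$\boldsymbol\phi_a=2\mu_a[e^{\boldsymbol\Lambda}]_a+\frac14\sum_{i\in a}\big(e^{\sigma_i^+}-e^{\sigma_i^-}\big)\mathbf c_i, \tag{7}$$
with $\boldsymbol\phi_a=\mathbf 0$ if $a$ is empty.

2) Project:
$$\mathbf g_a=\mathbf Q_a\boldsymbol\phi_a,\qquad \mathbf w(n)=\mathbf w[\mathbf g_a]. \tag{8}$$

3) Adapt: if $\Theta_n(\mathbf w(n))>0$, broadcast the pair $(\mathbf c,b)$ given by (2) with $\mathbf g=\mathbf g_a$.

Every node can compute $\mathbf g_a$. A message $(\mathbf c,b)$ from $k_n$ is *accepted* if

$$\|\mathbf c\|\le1,\qquad \mathbf c^T\mathbf g_a\le0,\qquad 0<b\le1. \tag{9}$$

By Lemma 1, healthy messages always pass this test. Upon acceptance, every node forms

$$\mathbf y=\mathbf Q_a\mathbf c,\qquad \mathbf X=\mu_a\begin{bmatrix}\mathbf 0&\mathbf e_a\mathbf y^T\\ \mathbf y\mathbf e_a^T&\mathbf 0\end{bmatrix},\qquad \xi_i=\tfrac14\mathbf c_i^T\mathbf y\quad(i\in a),$$

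and updates

$$\boldsymbol\Lambda\leftarrow\boldsymbol\Lambda+\mathbf X-\mathbf X^2,\qquad \sigma_i^\pm\leftarrow\sigma_i^\pm\pm\xi_i-\xi_i^2\quad(i\in a). \tag{10}$$

It then appends $(\mathbf c,b)$ to $a$, with both new scalars equal to zero.

The first term of (7) mixes the filtered cuts of all buffers, with weights learned from their past agreement. The second term keeps the weights in (5) close to one. Both are derived from the potential

$$\Phi=\operatorname{tr}\big(e^{\boldsymbol\Lambda}-\mathbf I\big)+\sum_i\big(e^{\sigma_i^+}+e^{\sigma_i^-}-2\big), \tag{11}$$

where the sum runs over all stored cuts.

*Theorem 1:* Let a)–c) hold, and consider any run of Algorithm 1 with at most $T$ accepted messages. Let $H$ be the number of instants at which a healthy node suffers a nonzero loss.

1) **Monotonicity.** The potential $\Phi$ never increases, whatever the faulty nodes send.

2) **Additive Fault Cost.** For every $\mathbf w^*\in\mathcal B$,
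$$\mathcal L\le 12\,\mathcal L^*+54\,RL\min\big\{\sqrt H,\ 9m\sqrt L\big\}+146\,RL^{5/2}f. \tag{12}$$

3) **Complexity.** After $t$ accepted messages, an instant costs a node $O(m(t+1)+t^3)$ operations, plus one loss and subgradient evaluation if it is active. Here arithmetic is exact, and the exponential of a symmetric matrix of order $p$ counts as $O(p^3)$ operations.

*Proof:* See Appendix B. ■

An outlier contributes at most $24R$ to (12), and a faulty node contributes $146RL^{5/2}$. The algorithm does not use $f$. Hence (12) holds simultaneously for every group of nodes that follows the protocol, each with its own $\mathbf w^*$ and with all other nodes counted as faulty.

*Corollary 1:* Let $\mathcal F$ be fixed, with $f<N$. Activate the nodes cyclically, $n_0$ times each, and take $T=Nn_0$. Suppose that each healthy node $k$ draws its losses from its own distribution, independently of the past, and that they vanish at $\mathbf w^*$ almost surely. Let $F_k$ be its expected loss function and $\bar{\mathbf w}_k$ the average of its estimates. Then

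$$\frac1{N-f}\sum_{k\notin\mathcal F}\mathbb E\,F_k(\bar{\mathbf w}_k)\le\frac{54RL}{\sqrt{(N-f)n_0}}+\frac{146RL^{5/2}f}{(N-f)n_0}. \tag{13}$$

*Proof:* By independence, $\mathbb E\mathcal L$ is the sum of $\mathbb EF_{k_n}(\mathbf w(n))$ over the healthy instants. Apply Jensen's inequality, and then (12) with $H\le(N-f)n_0$. ■

For $f\le N/2$, the fault term in (13) has order $(f/N)/n_0$, up to logarithms. The corresponding term in [7], [8], where no common zero is assumed, has order $(f/N)/\sqrt{n_0}$.

*Remark 3:* Several ingredients are known. The matrices in (3) occur in recursive least squares and in the second-order perceptron [23], and a related online decorrelation appears in [24]. The compensated matrix potential is taken from [25]. Spectral potentials for multitask learning appear in [11], and [26] shows that their benefit depends on the largest eigenvalue of the data covariance. Splitting groups along a tree is classical [27].

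The new step is to filter each buffer separately and to use the estimates themselves to keep the weights in (5) positive. Without filtering, the covariance term in the proof would grow with the number of messages, which the faulty nodes control. This gives a provable role to the idea in [1] of reconciling received information with local data. □

*Remark 4:* Suppose that a broadcast sent at time $n$ is only guaranteed to arrive before time $n+\tau$. Run $\tau$ copies of the algorithm, and use copy $n\bmod\tau$ at time $n$, as in [28]. Summing (12) over the copies gives
$$\mathcal L\le12\mathcal L^*+54RL\sqrt{\tau H}+146\,\tau RL^{5/2}f.$$
With sound relays that forward all messages by one hop per instant, $\tau$ may be taken to be the diameter of the graph. □

## VI. Finitely Many Errors Over an Infinite Horizon

Now let the active node receive a nonempty closed convex set $S_n$. Fix a tolerance $\gamma\in(0,R]$, and put $\kappa=R/\gamma$. An *error* occurs when $d(\mathbf w(n),S_n)>\gamma$. For a hyperslab, this means that the estimate falls outside a wider hyperslab, like the external one in [1]. An outlier is a healthy instant with $\mathbf w^*\notin S_n$.

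*Algorithm 2:* Let $K=\lceil\kappa^2\rceil$, and run Algorithm 1 with $T=NK$ and the following changes.

1) Take $\Theta_n=d(\cdot,S_n)$ if an error occurs, and $\Theta_n\equiv0$ otherwise.

2) A node *retires* once $K$ of its messages have been accepted. Its later messages are ignored.

3) A retired healthy node resets its estimate to $\mathbf 0$ and works alone. At each error it sets $\mathbf w\leftarrow P_{\mathcal B}(\mathbf w+\gamma\mathbf u)$, where $\mathbf u$ is the unit vector pointing from $\mathbf w$ to $P_{S_n}(\mathbf w)$.

*Theorem 2:* Let a) and c) hold. Suppose that healthy node $k$ meets $o_k$ outliers, and that $o=\sum_k o_k$ is finite. With $L=2\ln(4N^2K)$, the following hold over an infinite horizon.

1) **Total Errors.** The healthy nodes together make
$$E\le 5832\,L^2\kappa^2+584\,L^{5/2}\kappa f+102\,\kappa o \tag{14}$$
errors.

2) **Individual Errors.** Healthy node $k$ makes at most $2\kappa^2+1+6\kappa o_k$ errors, for every $f$.

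3) **Finite Convergence.** At most $NK$ messages are accepted, and the estimate of each healthy node is eventually constant.

*Proof:* See Appendix C. ■

The classical bound for a node that works alone without outliers is $\kappa^2$, by the perceptron argument [29]. Part 2) shows that joining the network costs a healthy node at most about a factor of two in this guarantee, even if all other nodes are faulty.

## VII. Lower Bounds

The following bounds hold for algorithms with unlimited computation and communication. They use only distances from hyperplanes as losses. The faulty nodes follow the protocol and merely receive false data, as in [1].

*Theorem 3:* Let $0\le f<N$, $H\ge1$ and $o\ge0$ be integers.

1) **Loss.** For every algorithm, possibly randomized, there is a consistent instance, fixed in advance, with at most $f$ faulty nodes and at most $H$ instants, such that
$$\mathbb E\mathcal L\ge\frac R3\Big(\sqrt{\min\{m,H\}}+\min\{f,H\}\Big).$$

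2) **Regret Without Consistency.** Let $1\le f\le H$. For every algorithm, possibly randomized, there is an instance with at most $f$ faulty nodes and at most $H$ instants such that
$$\mathbb E\mathcal L-\mathcal L^*\ge R\sqrt{fH}/5.$$

3) **Errors.** Let $\kappa\ge3$. For every deterministic algorithm, there is an instance with at most $f$ faulty nodes and at most $o$ outliers such that
$$E\ge\frac1{35}\Big(\min\{m,\kappa^2\}+(f+o)\min\{m,\kappa\}\Big).$$

*Proof:* See Appendix C. ■

Combine part 1) with (12) and the trivial bound $\mathcal L\le2RH$. For $m\ge H$, the minimax loss on consistent data is then $R(\sqrt H+\min\{f,H\})$, up to a factor $O(L^{5/2})$.

Likewise, for $\kappa\ge3$ and $m\ge\kappa^2$, the deterministic minimax number of errors is $\kappa^2+(f+o)\kappa$, up to such a factor. Faulty nodes and outliers enter this expression in the same way. Part 2) shows that the coefficient of $\mathcal L^*$ in (12) cannot be lowered to one.

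## VIII. Conclusion

For set-theoretic learning over a reliable broadcast, with nodes that take turns, Byzantine faults have an additive cost. A deterministic polynomial-time algorithm attains this cost without knowing the number of faults, and it is optimal up to logarithms in high dimension.

Several questions remain open. In low dimension and with few faults, there is a gap between the lower bound $R(\sqrt m+f)$ and the upper bound $R(m+f)$. We also do not know whether the additive cost can be attained with $O(m)$ memory per node or without reliable broadcast. The constants are large, and no claim about empirical performance is made.

## Appendix A
## Mathematical Preliminaries

The following standard facts are used; see [30], [31].

*Projection Onto a Cone:* For $\mathbf g^\circ=\mathbf g-P_{\mathcal K}(\mathbf g)$,

$$(\mathbf g^\circ)^TP_{\mathcal K}(\mathbf g)=0,\qquad (\mathbf g^\circ)^T\mathbf v\le0\quad\text{for all }\mathbf v\in\mathcal K. \tag{15}$$

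The projection of $(\mathbf x,\rho)$ onto $\mathcal K$ is the point itself if $\|\mathbf x\|\le\rho$, and zero if $\|\mathbf x\|\le-\rho$. Otherwise it is $\frac12(\|\mathbf x\|+\rho)(\mathbf x/\|\mathbf x\|,1)$.

*Exponential Inequalities:* For $|x|\le1/2$,

$$e^{x-x^2}\le1+x. \tag{16}$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ for symmetric matrices $\mathbf A$ and $\mathbf B$. If $\mathbf X$ is symmetric and $\|\mathbf X\|\le1/2$, then (16) gives $e^{\mathbf X-\mathbf X^2}\preceq\mathbf I+\mathbf X$. Hence, for every symmetric $\boldsymbol\Lambda$,

$$\operatorname{tr}e^{\boldsymbol\Lambda+\mathbf X-\mathbf X^2}\le\operatorname{tr}e^{\boldsymbol\Lambda}+\operatorname{tr}(e^{\boldsymbol\Lambda}\mathbf X). \tag{17}$$

*Parameters:* The choice (6) implies

$$L\ge\max\{2,\ \ln(4T),\ 1+\ln(2N),\ \lceil\log_2N\rceil+1\},\qquad \lambda+1\le17L. \tag{18}$$

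## Appendix B
## Proof of Theorem 1

*Proof of Lemma 1:* Since $\|\mathbf x\|\le\rho$, we have $\|\mathbf w\|\le R$. Together with $\|\mathbf s\|\le1$, this gives $\|\mathbf c_0\|\le1$. The set onto which $\mathbf c_0$ is projected contains the origin, so $\|\mathbf c\|\le1$. Moreover, $\mathbf c=\mathbf c_0-\beta\mathbf g^\circ$ for some $\beta\ge0$.

We have $\mathbf x=\rho\mathbf w/R$, also when $\rho=0$. Hence $\mathbf c_0^TP_{\mathcal K}(\mathbf g)=0$, and (15) gives $\mathbf c^TP_{\mathcal K}(\mathbf g)=0$. Therefore $\mathbf c^T\mathbf g=\mathbf c^T\mathbf g^\circ\le0$.

By (15) and the subgradient inequality,

$$\mathbf c^T\mathbf v^*\ge\mathbf c_0^T\mathbf v^*=\frac{\mathbf s^T(\mathbf w-\mathbf w^*)}{2R}\ge\frac{\Theta_n(\mathbf w)-\Theta_n(\mathbf w^*)}{2R}.$$

If $\Theta_n(\mathbf w^*)\le2R$, the right-hand side is at least $b-b^*$. Otherwise $b^*=1$, and $\mathbf c^T\mathbf v^*\ge-1\ge b-2b^*$. ■

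*Proof of Lemma 2:* Since $\mathbf 0\preceq\mathbf Q_j\preceq\mathbf I$, we have $\|\mathbf y_j\|\le1$. The Sherman–Morrison formula gives

$$\mathbf Q_{j-1}-\mathbf Q_j=\frac{\mathbf y_j\mathbf y_j^T}{\lambda+\mathbf c_j^T\mathbf Q_{j-1}\mathbf c_j}\succeq\frac{\mathbf y_j\mathbf y_j^T}{\lambda+1}.$$

Summing over $j$ proves (4). The identity $\mathbf Q_{j-1}^{-1}\mathbf y_j=\mathbf c_j$ reads

$$\mathbf y_j=\mathbf c_j-\frac1\lambda\sum_{i<j}(\mathbf c_i^T\mathbf y_j)\,\mathbf c_i.$$

Summing over $j$ and collecting the coefficient of each $\mathbf c_i$ proves (5). ■

*Proof of Theorem 1.1:* Consider a message accepted into buffer $a$. We have $\|\mathbf X\|=\mu_a\|\mathbf y\|\le1/2$ and $|\xi_i|\le1/4$. The two new scalars contribute zero to (11). By (16) and (17), the change in $\Phi$ is at most

$$\operatorname{tr}(e^{\boldsymbol\Lambda}\mathbf X)+\sum_{i\in a}\big(e^{\sigma_i^+}-e^{\sigma_i^-}\big)\xi_i=\mathbf y^T\boldsymbol\phi_a=\mathbf c^T\mathbf Q_a\boldsymbol\phi_a=\mathbf c^T\mathbf g_a\le0.$$

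This also holds if $a$ was empty. In that case column $a$ of $\boldsymbol\Lambda$ vanishes, so that $[e^{\boldsymbol\Lambda}]_a=\mathbf 0$. Only the test (9) was used, so the sender may be faulty. ■

*Proof of Theorem 1.2:* Consider the state at the end of the run. For a stored cut $\mathbf c_j$, let $\mathbf y_j$ be the filtered vector computed when it was accepted. Put $\mathbf z_a=\sum_{j\in a}\mathbf y_j$, and let $J$ be the number of nonempty buffers. By (9), Lemma 2 applies to every buffer, including those that contain faulty messages.

*Claim 1:* We have $\boldsymbol\Lambda\preceq L\mathbf I$, and $\sigma_i^\pm\le L$ for all $i$.

*Proof:* Each increment $\mathbf X-\mathbf X^2$ has rank at most two, so $\boldsymbol\Lambda$ has at most $2T$ nonzero eigenvalues. There are at most $2T$ scalars $\sigma_i^\pm$. Thus $\Phi$ is a sum of at most $4T$ terms $e^x-1$, one for each such eigenvalue or scalar $x$, and every term exceeds $-1$. Since $\Phi$ starts at zero and never increases, every term is at most $4T-1$. Hence $x\le\ln(4T)\le L$.

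*Claim 2:* For every buffer $a$, we have $\mathbf z_a=\sum_{i\in a}\omega_i\mathbf c_i$ with $\omega_i\in[1/2,3/2]$.

*Proof:* Fix $i\in a$, and let $j$ run over the cuts stored in $a$ after $\mathbf c_i$. By (10),

$$\sigma_i^\pm=\pm\frac14\sum_j\mathbf c_i^T\mathbf y_j-\frac1{16}\sum_j(\mathbf c_i^T\mathbf y_j)^2.$$

The last sum is at most $\lambda+1$, by (4). Claim 1, applied to both signs, gives

$$\Big|\sum_j\mathbf c_i^T\mathbf y_j\Big|\le4L+\frac{\lambda+1}4=8L+\frac12=\frac\lambda2.$$

The claim now follows from (5).

*Claim 3:* Let $\mathcal C$ be any set of nonempty buffers, and put $V=\sum_{a\in\mathcal C}\sum_{j\in a}\|\mathbf y_j\|^2$. Then

$$W:=\sum_{a\in\mathcal C}\mathbf z_a^T\mathbf v^*\le\sqrt5\,L\sqrt{V+4LJ^2}. \tag{19}$$

*Proof:* The matrix $\mathbf X^2$ is block diagonal, with blocks $\mu_a^2\|\mathbf y\|^2\mathbf e_a\mathbf e_a^T$ and $\mu_a^2\mathbf y\mathbf y^T$. Summing the updates gives

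$$\boldsymbol\Lambda=\begin{bmatrix}-\mathbf D&\mathbf Z\\ \mathbf Z^T&-\mathbf A\end{bmatrix}.$$

For a nonempty buffer $a$, row $a$ of $\mathbf Z$ is $\mu_a\mathbf z_a^T$. The matrix $\mathbf D$ is diagonal, and

$$D_{aa}=\mu_a^2\sum_{j\in a}\|\mathbf y_j\|^2,\qquad \mathbf A=\sum_a\mu_a^2\sum_{j\in a}\mathbf y_j\mathbf y_j^T.$$

By (4), (18) and $J<2N$,

$$\|\mathbf A\|\le\frac{\lambda+1}4\sum_{r=1}^J\frac1r\le\frac{17}4L^2,\qquad\text{so that}\qquad L+\|\mathbf A\|\le5L^2.$$

For $\theta>0$, define $\boldsymbol\alpha$ by $\alpha_a=\theta/\mu_a$ if $a\in\mathcal C$, and $\alpha_a=0$ otherwise. Then

$$\boldsymbol\alpha^T\mathbf Z\mathbf v^*=\theta W,\qquad \boldsymbol\alpha^T\mathbf D\boldsymbol\alpha=\theta^2V,\qquad \|\boldsymbol\alpha\|^2\le\theta^2\sum_{r=1}^J4r\le4\theta^2J^2.$$

Evaluating $\boldsymbol\Lambda\preceq L\mathbf I$ at the vector $(\boldsymbol\alpha,\mathbf v^*)$ yields

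$$2\theta W\le\theta^2(V+4LJ^2)+5L^2.$$

Dividing by $2\theta$ and optimizing over $\theta$ proves (19).

We now count the losses. Call a buffer *exposed* if it lies on the path from the root to a faulty node. By (18), at most $fL$ buffers are exposed. Let $\mathcal C$ be the set of nonempty buffers that are not exposed, and let $Y$ be the total size of their cuts.

All of these cuts come from healthy nodes. Lemma 1 and Claim 2 show that each of them satisfies $\omega_i\mathbf c_i^T\mathbf v^*\ge b_i/2-3b_i^*$. Therefore

$$W\ge\frac Y2-\frac{3\mathcal L^*}{2R}. \tag{20}$$

There are $H$ healthy cuts, so $V\le H$. Taking traces in (4) also gives $V\le17L(m+1)J\le34LmJ$. With $\nu=\min\{\sqrt H,9m\sqrt L\}$, these two bounds imply

$$\sqrt{V+4LJ^2}\le\nu+2\sqrt L\,J. \tag{21}$$

Every nonempty buffer other than the root has a closed parent. At most $Y/M$ closed buffers belong to $\mathcal C$, and all other closed buffers are exposed. Hence

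$$J\le1+2fL+2Y/M. \tag{22}$$

Combining (19)–(22), we obtain

$$\frac Y2\le\frac{3\mathcal L^*}{2R}+\sqrt5\,L\nu+2\sqrt5\,L^{3/2}(1+2fL)+\frac{4\sqrt5\,L^{3/2}}M\,Y.$$

The last coefficient equals $\sqrt5/9<1/4$. It follows that

$$Y\le\frac{12\mathcal L^*}{2R}+9L\nu+18L^{3/2}+36fL^{5/2}.$$

The remaining healthy cuts lie in exposed internal buffers, because a leaf is used only by its own node. An internal buffer holds a total size of at most $M+1\le37L^{3/2}$. Thus $\mathcal L/(2R)\le Y+37fL^{5/2}$, and

$$\mathcal L\le12\mathcal L^*+18RL\nu+36RL^{3/2}+146RL^{5/2}f.$$

If $\nu\ge\sqrt L$, this implies (12). Otherwise $\nu=\sqrt H<\sqrt L$, and (12) follows from $\mathcal L\le2RH\le2R\sqrt L\,\nu$. ■

*Proof of Theorem 1.3:* Maintain an orthonormal basis of the span of the stored cuts, at a cost of $O(m(t+1))$ per message. This span contains every $\mathbf y_j$. It is invariant under each $\mathbf Q_a$, which acts as the identity on its orthogonal complement.

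The matrix $\boldsymbol\Lambda$ is supported on this span and on the coordinates of the nonempty buffers. Hence the required inverse and exponential involve matrices of order $O(t+1)$. Returning to the original coordinates costs $O(mt)$. The projection onto $\mathcal K$ and the computation of (2) cost $O(m)$. ■

## Appendix C
## Proofs of Theorems 2 and 3

*Proof of Theorem 2:* At most $NK=T$ messages are accepted. Theorem 1 therefore applies, up to any finite time, to the run from which the instants of retired nodes have been deleted.

Let $E_1$ count the errors that healthy nodes make before retiring. In this reduced run, $H=E_1$, $\mathcal L\ge\gamma E_1$ and $\mathcal L^*\le2Ro$. By (12),

$$E_1\le24\kappa o+54\kappa L\sqrt{E_1}+146\kappa L^{5/2}f.$$

Since $x\le A\sqrt x+B$ implies $x\le A^2+2B$,

$$E_1\le2916L^2\kappa^2+292L^{5/2}\kappa f+48\kappa o. \tag{23}$$

Now consider an error of a retired healthy node $k$. The new estimate $\mathbf w^+$ satisfies

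$$\|\mathbf w^+-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*\|^2-2\gamma\,\mathbf u^T(\mathbf w^*-\mathbf w)+\gamma^2.$$

If $\mathbf w^*\in S_n$, then $\mathbf u^T(\mathbf w^*-\mathbf w)\ge d(\mathbf w,S_n)>\gamma$, so the squared distance falls by at least $\gamma^2$. At an outlier it rises by at most $4\gamma R+\gamma^2\le5\gamma R$. It is at most $R^2$ initially. Hence the node makes at most $\kappa^2+5\kappa o_k+o_k\le\kappa^2+6\kappa o_k$ errors after retiring.

Adding the at most $K\le\kappa^2+1$ earlier errors proves part 2). At most $E_1/K$ healthy nodes retire, so $E\le2E_1+6\kappa o$. Together with (23), this proves (14). Finally, the shared state and the estimates of the retired healthy nodes change only finitely often, which proves part 3). ■

*Proof of Theorem 3.1 and 3.2:* We use two constructions.

First let $p=\min\{m,H\}$. Present one healthy node with the hyperplanes $\{w_j=\varepsilon_jR/\sqrt p\}$, $j=1,\ldots,p$, where the signs $\varepsilon_j$ are independent and uniform. These hyperplanes share a point of norm $R$. For any estimate, the clipped distance averaged over $\varepsilon_j$ is at least $R/\sqrt p$. Hence some choice of signs gives $\mathbb E\mathcal L\ge R\sqrt p$.

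Next, activate each of $f_0\le f$ nodes $p$ times. Each time, present $\{w_1=\varepsilon R\}$ with a fresh uniform sign $\varepsilon$. The expected clipped loss, summed over all these nodes, is at least $f_0pR$. Let $\Sigma_k$ be the sum of the signs of node $k$. The same run has two interpretations:

- $\mathbf w^*=R\mathbf e_1$, and the activated nodes with $\Sigma_k<0$ are faulty;
- $\mathbf w^*=-R\mathbf e_1$, and the activated nodes with $\Sigma_k\ge0$ are faulty.

Each activated node is healthy in exactly one interpretation, in which it contributes $R(p-|\Sigma_k|)$ to $\mathcal L^*$. Averaging over the signs and the two interpretations shows that some fixed instance satisfies

$$\mathbb E\mathcal L-\mathcal L^*\ge\tfrac12Rf_0\,\mathbb E|\Sigma_1|. \tag{24}$$

Take $p=1$ and $f_0=\min\{f,H\}$. Then $\mathcal L^*=0$, and (24) gives $\mathbb E\mathcal L\ge Rf_0/2$. The larger of this bound and the first one is at least $R(\sqrt{\min\{m,H\}}+f_0)/3$. This proves part 1).

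For part 2), take $f_0=f$ and $p=\lfloor H/f\rfloor\ge H/(2f)$. Hölder's inequality gives

$$\mathbb E|\Sigma_1|\ge\frac{(\mathbb E\Sigma_1^2)^{3/2}}{(\mathbb E\Sigma_1^4)^{1/2}}\ge\sqrt{p/3}.$$

The right-hand side of (24) is then at least $R\sqrt{fH/24}\ge R\sqrt{fH}/5$. ■

*Proof of Theorem 3.3:* We give one instance for each of the three terms.

Let $p=\min\{m,\lfloor\kappa^2/4\rfloor\}$. At time $j\le p$, present whichever of the hyperplanes $\{w_j=\pm2\gamma\}$ is farther from the estimate. Every instant is an error, and the hyperplanes share a point of norm $2\gamma\sqrt p\le R$. Thus $E\ge\min\{m,\kappa^2\}/8$, with no faults and no outliers.

For the other two instances, let $p=\min\{m,\lfloor\kappa/3\rfloor\}$, so that $p\ge1$ and $p+1\ge\min\{m,\kappa\}/3$. Consider the hyperplanes

$$\Pi_0=\Big\{\sum_{j\le p}w_j=R\Big\},\qquad \Pi_j=\{w_j=0\},\quad j=1,\ldots,p.$$

The origin lies in all of them except $\Pi_0$, and $R\mathbf e_j$ lies in all except $\Pi_j$. If $\mathbf w$ is within $\gamma$ of $\Pi_1,\ldots,\Pi_p$, then

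$$d(\mathbf w,\Pi_0)\ge\frac{R-p\gamma}{\sqrt p}\ge2\gamma\sqrt p>\gamma.$$

Hence, at every instant, one of these hyperplanes can be presented so as to cause an error. After $t(p+1)$ such instants, some $\Pi_j$ has been presented at most $t$ times. Choose $\mathbf w^*\in\mathcal B$ in all the other hyperplanes.

Taking $t=o$, and regarding the presentations of $\Pi_j$ as outliers, gives $E\ge o\min\{m,\kappa\}/3$.

Finally, take $t=\min\{f,\lfloor N/2\rfloor\}\ge f/2$ and $n_1=t(p+1)$. Activate the nodes cyclically, and declare faulty the at most $t$ nodes that received $\Pi_j$. If $n_1\le N$, the healthy nodes make at least $n_1-t\ge n_1/2$ errors. Otherwise, each of at least $N/2$ healthy nodes makes at least $\lfloor n_1/N\rfloor\ge n_1/(2N)$ errors. In both cases,

$$E\ge n_1/4\ge f\min\{m,\kappa\}/24.$$

Since $8+3+24=35$, the largest of the three bounds is at least the one asserted. ■

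## References

[1] S. Chouvardas, K. Slavakis, and S. Theodoridis, "Adaptive robust distributed learning in diffusion sensor networks," *IEEE Trans. Signal Processing*, vol. 59, no. 10, 2011.

[2] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, vol. 25, pp. 593–617, 2004.

[3] R. Cavalcante, I. Yamada, and B. Mulgrew, "An adaptive projected subgradient approach to learning in diffusion networks," *IEEE Trans. Signal Processing*, vol. 57, pp. 2762–2774, 2009.

[4] J. Zhu, Y. Lin, A. Velasquez, and J. Liu, "Resilient constrained consensus over complete graphs via feasibility redundancy," arXiv:2203.14123, 2022.

[5] X. Wang, S. Mou, and S. Sundaram, "Resilience for distributed consensus with constraints," arXiv:2206.05662, 2022.

[6] L. Su and S. Shahrampour, "Finite-time guarantees for Byzantine-resilient distributed state estimation with noisy measurements," arXiv:1810.10086, 2018.

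[7] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *Proc. ICML*, 2018.

[8] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *Proc. NeurIPS*, 2018.

[9] A. Das, A. Jain, W. Kong, and R. Sen, "Efficient list-decodable regression using batches," arXiv:2211.12743, 2022.

[10] I. Diakonikolas, D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas, "Batch list-decodable linear regression via higher moments," arXiv:2503.09802, 2025.

[11] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, "Linear algorithms for online multitask classification," *J. Mach. Learn. Res.*, vol. 11, 2010.

[12] N. Cesa-Bianchi, P. Laforgue, A. Paudice, and M. Pontil, "Multitask online mirror descent," *Trans. Mach. Learn. Res.*, 2022.

[13] M. Qiao, "Do outliers ruin collaboration?" in *Proc. ICML*, 2018.

[14] B. Awerbuch and R. Kleinberg, "Competitive collaborative learning," *J. Comput. Syst. Sci.*, vol. 74, 2008.

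[15] P. Christiano, "Collaborative prediction with expert advice," arXiv preprint, 2016.

[16] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth, "Using and combining predictors that specialize," in *Proc. STOC*, 1997.

[17] M. Herbster, S. Pasteris, and L. Tse, "Online multitask learning with long-term memory," in *Proc. NeurIPS*, 2020.

[18] D. van der Hoeven, H. Hadiji, and T. van Erven, "Distributed online learning for joint regret with communication constraints," in *Proc. ALT*, 2022.

[19] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Trans. Program. Lang. Syst.*, vol. 4, 1982.

[20] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[21] J. Abernethy, P. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," in *Proc. COLT*, 2011.

[22] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *Proc. COLT*, 2018.

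[23] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, vol. 34, 2005.

[24] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," in *Proc. ICML*, 2018.

[25] D. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

[26] M. Pontil and A. Maurer, "Excess risk bounds for multitask learning with trace norm regularization," in *Proc. COLT*, 2013.

[27] J. Capetanakis, "Tree algorithms for packet broadcast channels," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[28] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[29] A. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Math. Theory of Automata*, 1962.

[30] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.

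[31] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*. Berlin: Springer, 1993.
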